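\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sump}{{\textstyle\sum'}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Tuning a PAC-Bayes Bet Is a Triple Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Bayes-kl inequality and its coin-betting refinement contain a term of order $\ln\sqrt n$, which pays for choosing the size of a bet after seeing the $n$ observations. Whether this term is needed has been asked since Langford's thesis. We show that, for independent data, the bet and the posterior can both be chosen in hindsight at an additive cost of $5\ln\ln\ln n+O(1)$, with coefficient one on the KL divergence. We also show that a cost of $\ln\ln\ln n-O(1)$ is necessary for this inequality, so its optimal overhead has the order of a triple logarithm. As consequences we obtain PAC-Bayes-kl and empirical Bernstein inequalities with triple-logarithmic overhead, and a certificate whose optimal posterior is explicit. The underlying maximal inequality also shows that the noise semigroup on the $n$-dimensional hypercube has weak type $(1,1)$ constant $O((\ln\ln n)^5)$.
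\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent and let $f:\Theta\times\mathcal X\to[0,1]$ be a loss whose mean $\mu_\theta=\E f(\theta,X_i)$ does not depend on $i$. The i.i.d.\ model is the main example. A learner fixes a prior $P_0$, sees the data, and picks a posterior $P_n$. Write $\mu(P_n)$ and $\hat\mu(P_n)$ for the true and empirical mean loss averaged over $P_n$. The standard tool for certifying $\mu(P_n)$ is the PAC-Bayes-kl inequality \citep{seeger,maurer}: with probability at least $1-\delta$, for all $P_n$,
\[
n\,\kl\big(\hat\mu(P_n),\mu(P_n)\big)\le \KL(P_n\|P_0)+\ln\tfrac1\delta+\ln(2\sqrt n).
\]
We call the last term the \emph{overhead}. It has no counterpart in Chernoff's bound, and \citet[Problem 6.1.2]{langford} asked whether it can be removed; see also \citet{foong}.

\citet{jang} explained the overhead as the regret of a gambler. They bounded the posterior average of
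\[
\psi_n^\star(\theta)=\max_\lambda\ \sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big)
\]
by $\KL(P_n\|P_0)+\ln(c\sqrt n/\delta)$, and derived the kl and empirical Bernstein inequalities from this one statement. When every hypothesis chooses its own bet, the factor $\sqrt n$ is unavoidable: for many hypotheses with independent binary losses, the prior average of $e^{\psi_n^\star}$ is close to its mean, which has order $\sqrt n$.

A confidence bound for $\mu(P_n)$, however, needs only one tuned parameter. For $\kappa>0$ consider
\begin{equation}\label{eq:wealth}
W_\kappa(\theta)=\prod_{i=1}^n\frac{\kappa+1-f(\theta,X_i)}{\kappa+1-\mu_\theta},
\end{equation}
the wealth of the bet $\lambda=-1/(\kappa+1-\mu_\theta)$. As $\kappa$ varies, $\lambda$ runs through all admissible negative bets except the extreme one. For binary losses, \eqref{eq:wealth} is the statistic of \citet{catoni} at inverse temperature $\ln(1+1/\kappa)$. For a fixed $\kappa$ no overhead is needed. The question is what it costs to tune $\kappa$.

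\paragraph{Our contributions: the order of the overhead}
Theorem~\ref{thm:upper} shows that, with probability at least $1-\delta$, for all posteriors and all $\kappa\ge n^{-2}$,
\begin{equation}\label{eq:main}
\int\ln W_\kappa(\theta)\dd P_n(\theta)\le\KL(P_n\|P_0)+\ln\tfrac1\delta+5\ln\ln\ln n+O(1).
\end{equation}
Theorem~\ref{thm:lower} shows that the factor $5$ cannot be replaced by any number below $1$. In particular, no overhead independent of $n$ is valid in \eqref{eq:main}.

Relaxing \eqref{eq:main} replaces $\ln(2\sqrt n)$ by $5\ln\ln\ln n+O(1)$ in the kl certificate, whenever that certificate is below $1-1/n$. This settles Langford's question up to a triple logarithm, but not completely: our lower bound concerns \eqref{eq:main} itself and uses observations that are not identically distributed.

The proof uses no regret bound. It views $\kappa$ as the time parameter of a noise process and counts how often a noisy copy of the sample visits the failure event.

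\paragraph{Organization of the paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} fixes notation. Section~\ref{sec:warm} turns tuning into a counting problem. Section~\ref{sec:results} states the results and derives the upper bound from three lemmas. The appendix contains all remaining proofs.

\section{Related Work}\label{sec:related}
\paragraph{Concentration from coin-betting}
\citet{orabona} obtained confidence sequences from the regret of universal portfolios. \citet{jang} extended them to the PAC-Bayes setting, and \citet{kuzborskij} to other divergences. These results are uniform in $n$ and pay a logarithmic overhead. For fixed $n$ and a \emph{single} hypothesis, \citet{ming} proved a conjecture of Wang and Zhao: for independent data, the wealth optimized in hindsight satisfies Markov's inequality with no regret term. Theorem~\ref{thm:lower} shows that this fails for mixtures of the wealths \eqref{eq:wealth}, and Theorem~\ref{thm:upper} shows that it fails by very little.

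\paragraph{PAC-Bayes}
The subject begins with \citet{mcallester}, and the overhead $\ln(2\sqrt n)$ is due to \citet{maurer}. \citet{catoni} proved bounds without overhead at a fixed temperature and tuned the temperature by a union bound. \citet{germain} observed that tuning it for free would give the kl inequality without overhead. \citet{foong} showed that this hypothetical inequality is a limit on what the usual proof, through one exponential moment, can deliver. The PAC-Bayes empirical Bernstein inequality originates with \citet{tolstikhin}.

\paragraph{Noise semigroups}
Maximal inequalities for symmetric Markov semigroups in $L^p$, $p>1$, are classical \citep{rota,stein}; see \citet{harrow} for the hypercube. We need the endpoint $p=1$. For the Euclidean heat semigroup, \citet{spector} recently bounded the weak type $(1,1)$ constant by $O(\ln n)$.

The coupling in Lemma~\ref{lem:block} is inspired by work on Talagrand's convolution conjecture. \citet{eldan} perturbed a time-reversed diffusion so that its law barely changes while its likelihood changes a lot. \citet{chen} carried this idea to the hypercube, and \citet{lu} completed the proof there; \citet{shaposhnikov} gave a different proof. Our coupling only discards jumps, and its decisions depend on its own output. We also borrow the forward--backward martingale decomposition of \citet{lyons}, the gradient estimate of \citet{hamilton}, and the use of a Poincar\'e inequality to localize a transition time, as in work on cutoff \citep{salez}. We prove the versions we need.

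\section{Definitions}\label{sec:def}
We write $\kl(q,p)$ for the KL divergence between Bernoulli laws, and $\kl_+(q,p)=\kl(q,p)\one\{q<p\}$. The letter $C$ denotes absolute constants that may change from line to line.

Let $\nu=\nu_1\otimes\dots\otimes\nu_n$ be the law of the sample and put $|B|=\nu(B)$. Integrals without a specified measure are with respect to $\nu$. The proof takes place on finite spaces. There, $x^{i,a}$ is $x$ with coordinate $i$ replaced by $a$, and $\sump$ abbreviates the weighted sum $\sum_i\sum_a\nu_i(a)$.

In the \emph{noise process}, each coordinate $i$ is independently \emph{refreshed} at rate one by a new draw from $\nu_i$. Its semigroup is $N_t$ and its generator is $\mathcal Lw(x)=\sump(w(x^{i,a})-w(x))$. A path records all refreshes, including those that redraw the current symbol. The stationary law of the path is $\QQ$; it is reversible.

We use two classical facts. For $1<p\le2$ and $q=p/(p-1)$,
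\begin{equation}\label{eq:stein}
\Big\|\sup_{t\ge0}|N_tw|\Big\|_p\le q\|w\|_p,\qquad
\big\|(t\partial_t)^jN_tw\big\|_p\le Cq^j\|w\|_p\quad(j=1,2).
\end{equation}
The first is the theorem of \citet{rota} combined with Doob's inequality. The second is Cauchy's estimate, since $N_t$ extends to an analytic family of $L^p$ contractions on $|\arg t|<\pi/q$ \citep[Chapter III]{stein}.

\section{Warm-up: From Betting To Noise}\label{sec:warm}
We want to bound the probability that $\sup_{\kappa\ge n^{-2}}\int W_\kappa\dd P_0$ exceeds a level $z$, up to a constant factor in $z$. Put $m=\ln n$.

\paragraph{Discretization}
By continuity it suffices to consider finitely many $\kappa$. Tag $X_i$ with its index, and replace $f$ by its conditional expectations on finer and finer finite partitions of $\Theta$ and $\mathcal X$. This preserves the common mean, and the mixture wealths converge in probability. So we may assume that both spaces are finite.

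Let $g_\theta=1-f(\theta,\cdot)$, with mean $\varepsilon_\theta$. Values $\kappa>n$ can be ignored, because there $W_\kappa\le e$. Add at most $n^{-3}$ to $g_\theta$ so that $\varepsilon_\theta$ becomes a positive multiple of $n^{-3}$, and round $\kappa$ up to a multiple of $n^{-3}$. Each step decreases $W_\kappa$ by a factor of at most $e$.

\paragraph{The bet as a noise level}
Define
\[
r_t^\theta(a)=1+e^{-t}\big(g_\theta(a)/\varepsilon_\theta-1\big),\qquad R_t^\theta(x)=\prod_{i=1}^nr_t^\theta(x_i).
\]
Then $R^\theta_t=N_tR^\theta_0$ is a probability density, and $W_\kappa(\theta)=R_t^\theta$ at $t=\ln(1+\kappa/\varepsilon_\theta)$. Moreover,
\begin{equation}\label{eq:r}
1-e^{-t}\le r_t^\theta\le 2n^3,\qquad |\partial_t\ln r_t^\theta|\le 1+1/t .
\end{equation}
Let $t_\varepsilon(\kappa)$ be $\ln(1+\kappa/\varepsilon)$ rounded down to a multiple of $n^{-7}$. By \eqref{eq:r}, this costs at most one more factor $e$. The times $t_\varepsilon(\kappa)$ lie in $[n^{-2}/2,5m]$, and for a fixed $\varepsilon$ they are at least $n^{-4}/2$ apart.

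Put $u_t^\varepsilon=\int_{\{\varepsilon_\theta=\varepsilon\}}R_t^\theta\dd P_0(\theta)$. Let $E$ be the set of samples $x$ for which some grid value $\kappa(x)$ satisfies $\sum_\varepsilon u^\varepsilon_{t_\varepsilon(\kappa(x))}(x)>z$. Our goal is
\begin{equation}\label{eq:goal}
K:=z|E|\le C(\ln m)^5 .
\end{equation}
A union bound gives $K\le n^4$, so we may assume that $n$ is larger than any given absolute constant.

\paragraph{Counting hits}
Draw $\theta\sim P_0$, draw $Y_0$ with density $R_0^\theta$, and run the noise process $(Y_t)$. In the proof of the upper bound, $\PP$ and $\E$ refer to this experiment, and $\varepsilon=\varepsilon_\theta$. Given $\theta$, the path after time $t$ has density $R_t^\theta(Y_t)$ with respect to $\QQ$. Hence, when time runs backward from a state $x$, coordinate $i$ is refreshed to $a$ at rate
\begin{equation}\label{eq:reverse}
\nu_i(a)\,r_t^\theta(a)/r_t^\theta(x_i).
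\end{equation}
For every $E'\subseteq E$, the definition of $E$ gives
\begin{equation}\label{eq:hits}
z|E'|\le\E\,\#\{t:\ Y_t\in E',\ t_\varepsilon(\kappa(Y_t))=t\}.
\end{equation}
We call the times counted here \emph{hits}. We will remove a small part of $E$ and show that few hits remain.

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $n\ge16$, let $X_1,\dots,X_n$ be independent, and let $f:\Theta\times\mathcal X\to[0,1]$ be measurable with $\E f(\theta,X_i)=\mu_\theta$ for all $i$. For every prior $P_0$ and every $z>0$,
\[
\Pr\Big\{\sup_{\kappa\ge n^{-2}}\int W_\kappa\dd P_0>z\Big\}\le\frac{C_0(\ln\ln n)^5}{z}.
\]
Consequently, for $\delta\in(0,1]$, with probability at least $1-\delta$, for all $P_n$ and all $\kappa\ge n^{-2}$,
\begin{equation}\label{eq:thm}
\int\ln W_\kappa\dd P_n\le\cC_n:=\KL(P_n\|P_0)+\ln\frac{C_0}{\delta}+5\ln\ln\ln n .
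\end{equation}
\end{theorem}
The second statement follows from the first by the Donsker--Varadhan formula
\[
\sup_{P_n}\Big\{\int\ln W_\kappa\dd P_n-\KL(P_n\|P_0)\Big\}=\ln\int W_\kappa\dd P_0 .
\]
The supremum is attained, so the next theorem is a lower bound on the overhead.

\begin{theorem}\label{thm:lower}
There are priors, losses and independent observations satisfying the assumptions of Theorem~\ref{thm:upper} for which
\[
\Pr\Big\{\sup_{\kappa\ge n^{-2}}\int W_\kappa\dd P_0\ge\frac{\ln\ln n}{100}\Big\}\longrightarrow1\qquad(n\to\infty).
\]
Thus, for fixed $\delta$, inequality \eqref{eq:main} with any overhead smaller than $\ln\ln\ln n-\ln(100/\delta)$ fails with probability tending to one.
\end{theorem}

\paragraph{Consequences of relaxing \eqref{eq:thm}}
We state upper confidence bounds. Lower confidence bounds follow by using the loss $1-f$.

\begin{proposition}[PAC-Bayes-kl]\label{prop:kl}
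On the event \eqref{eq:thm}, every posterior satisfies
\[
n\,\kl_+\big(\hat\mu(P_n),\,\min\{\mu(P_n),1-1/n\}\big)\le\cC_n+1 .
\]
\end{proposition}

\begin{proposition}[Empirical Bernstein]\label{prop:bern}
Let $\hat V=\frac1n\sum_i\int(f(\theta,X_i)-\hat\mu(P_n))^2\dd P_n(\theta)$. On the event \eqref{eq:thm}, every posterior satisfies
\[
\mu(P_n)\le\hat\mu(P_n)+\sqrt{2\hat V\cC_n/n}+2\cC_n/n .
\]
\end{proposition}
Here $\hat V$ is centered at the pooled mean, so it also includes the variation of the empirical mean across hypotheses.

\begin{proposition}[Hypercube]\label{prop:cube}
Let $\nu$ be uniform on $\{-1,1\}^n$, with $n\ge16$. For every $w$ and $z>0$,
\[
\big|\{\textstyle\sup_{t\ge0}|N_tw|>z\}\big|\le 2C_0(\ln\ln n)^5\,\|w\|_1/z .
\]
\end{proposition}

\subsection{How to compute the certificate and the posterior}
By Jensen's inequality, $\int\ln(\kappa+1-\mu_\theta)\dd P_n\le\ln(\kappa+1-\mu(P_n))$. So \eqref{eq:thm} gives
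\begin{equation}\label{eq:cert}
\ln\big(\kappa+1-\mu(P_n)\big)\ge\frac1n\sum_{i=1}^n\int\ln\big(\kappa+1-f(\theta,X_i)\big)\dd P_n(\theta)-\frac{\cC_n}n .
\end{equation}
This is an explicit upper bound on $\mu(P_n)$. For each $\kappa$, the Donsker--Varadhan formula shows that the best posterior is
\[
\mathrm dP_n(\theta)\propto\prod_{i=1}^n\big(\kappa+1-f(\theta,X_i)\big)\dd P_0(\theta).
\]
What remains is a search over the scalar $\kappa$, which may use the data.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
We prove \eqref{eq:goal}. Hits can occur only after the time $T$ at which the likelihood of $Y_t$ has dropped to a moderate level. We sort them by their lag after $T$, and group the lags into $O(\ln m)$ blocks. Within one block, $T$ can be guessed accurately from the later part of the path. A coupling in reverse time then shows that the block contains only $O((\ln m)^4)$ hits.

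Throughout, $M=m^{10}$ and $\gamma=M^{-20}$.

\paragraph{Step 1: lags and shells}
Let $h_t=\ln(u_t^\varepsilon(Y_t)/z)$ and $\cT=n^{-7}\mathbb N\cap[n^{-3},5m]$. Define
\[
T=\min\{t\in\cT:h_t\le m^4\},
\]
with $T=\infty$ if the set is empty. The lags are $\sigma_l=n^{-5}(1+1/M)^l$ for $l=0,1,\dots$, up to the first one exceeding $6m$. There are at most $7mM$ of them.

Let $\varepsilon_0$ be the largest number $n^{-3}(1+1/M)^j\le\varepsilon$ with $j$ an integer. It takes at most $M^2$ values. Put
\[
\tau(x)=\ln\big(1+\kappa(x)/\varepsilon_0\big),\qquad s=\ln\big(1+(\varepsilon/\varepsilon_0)(e^T-1)\big).
\]
The map $T\mapsto s$ fixes $0$, has derivative in $[1,1+1/M]$, and sends $\ln(1+\kappa(x)/\varepsilon)$ to $\tau(x)$. Let $b_l$ be $s+\sigma_l$ rounded up to a multiple of $\sigma_l/(2M)$. The $b_l$ increase with $l$, so the \emph{shells}
\[
B_l=\{x\in E:\ b_{l-1}\le\tau(x)<b_l\},\qquad l\ge1,
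\]
are disjoint. They cover $E\cap\{\tau\ge b_0\}$, and
\begin{equation}\label{eq:shell}
|t_\varepsilon(\kappa(x))-T-\sigma_l|\le3\sigma_l/M\qquad(x\in B_l).
\end{equation}
We will repeatedly use the following count, valid for $a\ge1$:
\begin{equation}\label{eq:count}
\begin{gathered}
\text{as $s$ ranges over an interval of length $a\sigma_k/M$,}\\
\text{the vector $(b_l)_{l\ge k-1}$ takes at most $aM^2/10$ values.}
\end{gathered}
\end{equation}
Indeed, each coordinate is monotone in $s$ and changes at most $4a$ times.

\paragraph{Step 2: blocks and candidates}
A \emph{block} is a triple of indices $k<l_-\le l_+$ with
\[
\sigma_{l_-}\ge M^{124}\sigma_k,\qquad \sigma_{l_+}/\sigma_k\le(\sigma_{l_-}/\sigma_k)^{3/2}.
\]
There are at most $M^6$ blocks. For a given block put $\Delta=\sigma_{l_-}/M$ and $D=\sigma_{l_+}$, so that
\begin{equation}\label{eq:block}
\Delta^2\ge\gamma^{-3}\sigma_kD .
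\end{equation}
When $T<\infty$, the \emph{true pair} $(A,c)$ consists of the anchor $A$, which is $T$ rounded up to a multiple of $\Delta$, and the label $c=(\varepsilon_0,b_{l_--1},\dots,b_{l_+})$. Any pair $(A,c)$ defines a path and \emph{soft hits}:
\[
Z_\rho=Y_{A+\rho}\quad\Big(\frac{\sigma_{l_-}}2\le\rho\le \frac D2\Big),\qquad
G_l=N_{\sigma_l/2}\one_{B_l}(Z_{\sigma_l/2})\quad(l_-\le l\le l_+).
\]

Let $\cR_t$ be generated by $\theta$ and the path after time $t$. Define
\[
\hat T=\max\{t\in\cT:\ \PP(T\le t\mid\cR_{t+D})<\gamma\},
\]
with $\hat T=0$ if the set is empty. Then $\{\hat T=t\}\in\cR_{t+D}$. Given $(\varepsilon,\hat T)$, list the pairs produced by the values $T\in\cT\cap(\hat T,\hat T+4\Delta]$ with $T\ge MD$. By \eqref{eq:count}, the list has at most $M^2$ entries. Its $j$-th entry is the $j$-th \emph{candidate}, which is \emph{correct} if it equals the true pair. Statements about a candidate are restricted to the event that it exists.

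A candidate satisfies $A+D/2\le\hat T+D$. In reverse time it is therefore known before its path $Z$ begins, and $Z$ evolves backward with the rates \eqref{eq:reverse}.

Fix a candidate. Let $Z^l$ be its path on $[\sigma_l/2,D/2]$, and let $c_l=(\varepsilon_0,b_{l-1},\dots,b_{l_+})$. Let $U_l(\cdot,c)$ be the density, with respect to $\QQ$, of the measure $\PP(Z^l\in\cdot\,,\,c_l=c)$. Put $V_l=\sum_cU_l(\cdot,c)$, so that $\E_\QQ V_l\le1$. We say that
\[
l\text{ is \emph{heavy} if }U_l(Z^l,c_l)\ge z\gamma,\qquad
Z\text{ \emph{overflows} at }l\text{ if }V_l(Z^l)>z\gamma^{-3}.
\]
Let $\Phi(x)$ be the $\QQ$-probability of overflowing at some index, given $Z_{\sigma_{l_-}/2}=x$. By Markov's inequality, $\int\Phi\le M^2\gamma^3/z$.

\paragraph{Step 3: trimming $E$}
Let $E'$ consist of the $x\in E$ that have the following three properties.
\begin{enumerate}
\item[(a)] $u_t^\varepsilon(x)\le ze^{m^2}$ for all $\varepsilon$ and all $t$ of the form $t'$ or $t'+\sigma_l$ with $t'\in\cT$.
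\item[(b)] For all possible values of $(\varepsilon,T)$ and all $k$,
\[
\sum_{l\in I}N_{\sigma_l-\sigma_k}\one_{B_l}(x)\le C\ln m,
\]
both for the \emph{near} set $I=\{l>k:\sigma_l<M^{124}\sigma_k\}$ and for the \emph{far} set $I=\{l>k:\sigma_l>T/M\}$.
\item[(c)] $\sup_{t\ge0}N_t\Phi(x)\le\gamma$ for every block and every candidate.
\end{enumerate}
By Markov's inequality, (a) removes measure at most $1/z$. By \eqref{eq:stein} with $p=2$, (c) removes at most $M^8\cdot4\gamma^{-2}\cdot M^2\gamma^3/z\le1/z$.

For (b), put $B=\bigcup_{l\in I}B_l$. The dual of the first inequality in \eqref{eq:stein} bounds the $L^q$ norm of the sum by $q|B|^{1/q}$. So the sum exceeds $eq$ on a set of measure at most $e^{-q}|B|$. A given point lies in $B$ for at most $M^C$ tuples $(\varepsilon_0,k,I,(b_l)_{l\ge\min I-1})$. This follows from \eqref{eq:count}: for a near set, the point confines $s$ to an interval of length $2M^{124}\sigma_k$, and for a far set, $s\le2M\sigma_{\min I}$. Taking $q$ to be a large multiple of $\ln M$, we see that (b) removes at most $|E|/4$. Altogether,
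\begin{equation}\label{eq:trim}
z|E'|\ge\tfrac34K-2 .
\end{equation}

\paragraph{Step 4: from hits to soft hits}
Small relative changes of the lag are harmless.

\begin{lemma}\label{lem:lag}
Let $(w_\alpha)$ be at most $n^{12}$ functions with $0\le w_\alpha\le ze^{m^4}$ and $\sum_\alpha\int w_\alpha\le1$. Let $\rho_\alpha,\rho'_\alpha:E\to[n^{-6},n]$ satisfy $|\ln(\rho_\alpha/\rho_\alpha')|\le4/M$. Then
\[
\sum_\alpha\int_E\big|N_{\rho_\alpha(x)}w_\alpha(x)-N_{\rho'_\alpha(x)}w_\alpha(x)\big|\dd\nu(x)\le1 .
\]
\end{lemma}

By (a), every hit occurs at or after $T$. A hit with $\tau(Y_t)<b_0$ has $t\le T+2n^{-5}$, so there is at most one of these. For the others, apply Lemma~\ref{lem:lag} to the densities of $Y_T$ on the events that specify $(\varepsilon,T)$. With \eqref{eq:hits} and \eqref{eq:shell}, this gives
\[
z|E'|\le2+\E\,\#\{l:\ Y_{T+\sigma_l}\in B_l\cap E'\}.
\]
Let $k$ be the first index counted here, if there is one, and let $x=Y_{T+\sigma_k}\in E'$. Given $\theta$ and the path up to $T+\sigma_k$, the expected number of later indices is at most $\sum_{l>k}N_{\sigma_l-\sigma_k}\one_{B_l}(x)$. By (b), the near and far indices contribute at most $C\ln m$.

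The remaining indices satisfy $M^{124}\sigma_k\le\sigma_l\le T/M$. Split them greedily into blocks $(k,l_-,l_+)$, and call these blocks \emph{active}. The quantity $\ln(\sigma_{l_-}/\sigma_k)$ lies in $[1,6m]$ and grows by a factor of at least $3/2$ from one block to the next. So at most $C\ln m$ blocks are active.

For the true pair of an active block, the conditional expectation of $G_l$ is $N_{\sigma_l-\sigma_k+A-T}\one_{B_l}(x)$, where $0\le A-T\le\sigma_l/M$. Apply Lemma~\ref{lem:lag} again, to the densities of $x$ on the events that specify $(\varepsilon,T,k)$, and use the symmetry of $N_t$. We obtain
\begin{equation}\label{eq:soft}
z|E'|\le C\ln m+\sum_{\text{blocks}}\E\Big[\one\{\text{active}\}\sum_{l=l_-}^{l_+}G_l\Big].
\end{equation}

\paragraph{Step 5: one block}
The next two lemmas are the core of the proof.

\begin{lemma}\label{lem:predict}
For every block, $\PP\big(\text{the block is active and }T\notin(\hat T,\hat T+4\Delta]\big)\le3\gamma$.
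\end{lemma}

\begin{lemma}\label{lem:block}
For every block and every candidate,
\[
\PP\Big(\text{the candidate is correct, $Z$ never overflows, and }\sum_{l\text{ heavy}}G_l>C(\ln m)^4\Big)\le3\gamma .
\]
\end{lemma}

Fix a block. By Lemma~\ref{lem:predict}, if it is active then some candidate is correct, except with probability $3\gamma$. By (c) and the Markov property at $T+\sigma_k$, the probability that the block is active and the true path lies in the overflow set of a given candidate is at most $\gamma$.

For a given candidate and index,
\[
\E\big[G_l\one\{l\text{ not heavy}\}\big]\le z\gamma\sum_{c_l}|B_l|\le M^4\gamma K .
\]
Here we used that a point of $B_l$ confines $s$ to an interval of length $2\sigma_l/M$, so by \eqref{eq:count} it is counted for at most $M^4$ labels.

There are at most $M^2$ candidates and $M^2$ indices, and $G_l\le1$. With Lemma~\ref{lem:block}, we conclude that
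\[
\E\Big[\one\{\text{active}\}\sum_lG_l\Big]\le C(\ln m)^4\,\PP(\text{active})+CM^4\gamma+M^8\gamma K .
\]
Sum over the blocks and use \eqref{eq:trim} and \eqref{eq:soft}. This gives $\frac34K\le C(\ln m)^5+M^{14}\gamma K$, which proves \eqref{eq:goal}. \qed

\section{Conclusions, limitations, and future work}
For independent data, choosing the bet in \eqref{eq:wealth} after seeing the sample costs $\Theta(\ln\ln\ln n)$. The same upper bound holds for the overhead of the PAC-Bayes-kl certificate.

The result determines an order of growth. The constant $C_0$ from our proof is very large, so we do not claim a numerical improvement at practical sample sizes. Unlike the inequality of \citet{jang}, ours is for a fixed $n$. We have not closed the gap between the coefficients $1$ and $5$. Finally, the example behind Theorem~\ref{thm:lower} mixes hypotheses whose risks approach one at very different rates, and its observations are not identically distributed. We do not know whether a constant overhead suffices for i.i.d.\ data or in Proposition~\ref{prop:kl}, or whether Proposition~\ref{prop:cube} holds with a dimension-free constant.

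\begin{thebibliography}{99}\small
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem[Chen(2025)]{chen} Y.~Chen. Talagrand's convolution conjecture up to loglog via perturbed reverse heat. arXiv:2511.19374, 2025.
\bibitem[Eldan and Lee(2018)]{eldan} R.~Eldan and J.~R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.}, 167, 2018.
\bibitem[Foong et~al.(2021)]{foong} A.~Y.~K. Foong, W.~P. Bruinsma, D.~R. Burt, and R.~E. Turner. How tight can PAC-Bayes be in the small data regime? \emph{NeurIPS}, 2021.
\bibitem[Germain et~al.(2009)]{germain} P.~Germain, A.~Lacasse, F.~Laviolette, and M.~Marchand. PAC-Bayesian learning of linear classifiers. \emph{ICML}, 2009.
\bibitem[Hamilton(1993)]{hamilton} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.}, 1, 1993.
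\bibitem[Harrow et~al.(2014)]{harrow} A.~W. Harrow, A.~Kolla, and L.~J. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. \emph{Theory of Computing}, 10, 2014.
\bibitem[Jang et~al.(2023)]{jang} K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona. Tighter PAC-Bayes bounds through coin-betting. \emph{COLT}, 2023.
\bibitem[Kuzborskij et~al.(2024)]{kuzborskij} I.~Kuzborskij, K.-S. Jun, Y.~Wu, K.~Jang, and F.~Orabona. Better-than-KL PAC-Bayes bounds. \emph{COLT}, 2024.
\bibitem[Langford(2002)]{langford} J.~Langford. \emph{Quantitatively Tight Sample Complexity Bounds}. PhD thesis, Carnegie Mellon University, 2002.
\bibitem[Lu et~al.(2026)]{lu} J.~Lu, S.~Guo, and E.~X. Fang. Weak-type bounds for convolution on the Boolean hypercube. arXiv:2608.15515, 2026.
\bibitem[Lyons and Zheng(1988)]{lyons} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
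\bibitem[Maurer(2004)]{maurer} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[McAllester(1998)]{mcallester} D.~A. McAllester. Some PAC-Bayesian theorems. \emph{COLT}, 1998.
\bibitem[Ming et~al.(2026)]{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem[Orabona and Jun(2024)]{orabona} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inf. Theory}, 70, 2024.
\bibitem[Rota(1962)]{rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.}, 68, 1962.
\bibitem[Salez(2024)]{salez} J.~Salez. Cutoff for non-negatively curved Markov chains. \emph{J. Eur. Math. Soc.}, 26, 2024.
\bibitem[Seeger(2002)]{seeger} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 3, 2002.
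\bibitem[Shaposhnikov(2026)]{shaposhnikov} A.~Shaposhnikov. Some remarks on Talagrand's convolution conjecture. arXiv:2609.11290, 2026.
\bibitem[Spector and Stockdale(2026)]{spector} D.~Spector and C.~B. Stockdale. The weak-type $(1,1)$ bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377, 2026.
\bibitem[Stein(1970)]{stein} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem[Tolstikhin and Seldin(2013)]{tolstikhin} I.~Tolstikhin and Y.~Seldin. PAC-Bayes-empirical-Bernstein inequality. \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix
\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $J=\lfloor\log_2\log_2n\rfloor$ and $Q=2^J$, so that $2^Q\le n$. Let $X_j=(j,x_j)$, where the $x_j$ are independent uniform signs. Choose disjoint sets of coordinates $I_0,\dots,I_{J-1}$, where $I_i$ has $n_i=2^{Q-2^i}$ elements. Let $\tau\in\{0,\dots,Q-1\}$ be the integer whose binary digits satisfy $(-1)^{\tau_i}=\prod_{j\in I_i}x_j$. These digits are independent and uniform.

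A hypothesis is a pair $(k,y)$. Under the prior, $k$ is uniform on $\{0,\dots,Q-1\}$, and $y\in\{-1,1\}^n$ is uniform subject to $\prod_{j\in I_i}y_j=(-1)^{k_i}$ for all $i$. The loss is
\[
f\big((k,y),X_j\big)=1-2\varepsilon_k\one\{x_j=y_j\},\qquad\varepsilon_k=2^{k-Q}.
\]
Its mean is $1-\varepsilon_k$ for every $j$. With $\lambda=\varepsilon_k/(\kappa+\varepsilon_k)$, the wealth is $\prod_j(1+\lambda x_jy_j)$, and its average over $y$ is
\begin{equation}\label{eq:parity}
\prod_{i=0}^{J-1}\big(1+(-1)^{k_i+\tau_i}\lambda^{n_i}\big).
\end{equation}
Choose $\kappa=2^{\tau-2Q}\ge n^{-2}$. For $k<\tau$ and $d=\tau-k$ we have $\lambda=(1+2^{d-Q})^{-1}$, and therefore
\[
1-2^{d-2^j}\le\lambda^{n_j}\le\exp\big(-2^{d-2^j-1}\big)\qquad(0\le j<J).
\]

Suppose that $\tau_i=\tau_{i-1}=1$. Consider the $2^{i-1}$ values of $k$ that agree with $\tau$ above digit $i$ and have $k_i=k_{i-1}=0$. Each has $2^i<d<2^{i+1}$. In \eqref{eq:parity}, the factors with index above $i$ have product at least
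\[
2^{J-1-i}\Big(1-\sum_{j>i}2^{d-2^j-1}\Big)\ge2^{J-2-i}.
\]
The other factors have product at least $1-\sum_{j\ge0}e^{-2^j}\ge4/9$. So these values of $k$ contribute at least $2^{i-1}\cdot2^{-J}\cdot2^{J-i}/9=1/18$ to $\int W_\kappa\dd P_0$.

Different indices $i$ use disjoint sets of $k$. By the law of large numbers, with probability tending to one there are at least $J/5$ indices with $\tau_i=\tau_{i-1}=1$. The mixture wealth is then at least $J/90$, which exceeds $(\ln\ln n)/100$ for large $n$. \qed

\subsection{Proofs of Propositions~\ref{prop:kl}--\ref{prop:cube}}
\paragraph{Proposition~\ref{prop:kl}}
Let $q=\hat\mu(P_n)$ and $p=\min\{\mu(P_n),1-1/n\}$, and assume $q<p$. By concavity, $\ln(\kappa+1-f)\ge f\ln\kappa+(1-f)\ln(\kappa+1)$. So \eqref{eq:cert} gives
\[
q\ln\kappa+(1-q)\ln(\kappa+1)-\ln(\kappa+1-p)\le\cC_n/n\qquad(\kappa\ge n^{-2}).
\]
At $\kappa^*=q(1-p)/(p-q)$ the left side equals $\kl(q,p)$, with $0\ln0=0$. Moving to $\kappa^*+n^{-2}$ decreases it by at most $n^{-2}/(1-p)\le1/n$. \qed

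\paragraph{Proposition~\ref{prop:bern}}
Write $\mu,\hat\mu$ for the posterior means, and take $\kappa$ so that $a=\kappa+1-\hat\mu\ge1+n^{-2}$. For $|x|\le1/a$ we have $\ln(1-x)\ge-x-x^2/(2-2/a)$. Use this in \eqref{eq:cert} with $x=(f-\hat\mu)/a$:
\[
-\frac{\mu-\hat\mu}a\ge\ln\Big(1-\frac{\mu-\hat\mu}a\Big)\ge-\frac{\hat V}{2a(a-1)}-\frac{\cC_n}n .
\]
The choice $a=1+n^{-2}+\sqrt{n\hat V/(2\cC_n)}$ gives the claim. \qed

\paragraph{Proposition~\ref{prop:cube}}
We may assume $w\ge0$ and $\int w=1$. Take $P_0=w\nu$ and $f(\theta,(j,x_j))=\one\{x_j\ne\theta_j\}$. Then $\int W_\kappa\dd P_0=N_tw$ with $e^t=1+2\kappa$. For $0\le\kappa<n^{-2}$ we have $W_\kappa\le(1+2n^{-2})^nW_{n^{-2}}\le2W_{n^{-2}}$. Now apply Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:lag}}
Let $q=m^4$, $p=q/(q-1)$ and $F_\alpha(\rho)=\rho\partial_\rho N_\rho w_\alpha$. The integrand is at most $(4/M)F_\alpha^*$, where
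\[
F^*_\alpha=\sup_{n^{-6}\le\rho\le n}|F_\alpha(\rho)|\le|F_\alpha(1)|+\int_{n^{-6}}^n|\rho\partial_\rho F_\alpha(\rho)|\,\frac{\mathrm d\rho}\rho .
\]
By \eqref{eq:stein}, $\|F_\alpha^*\|_p\le Cmq^2\|w_\alpha\|_p$. Two applications of H\"older's inequality give
\[
\sum_\alpha\int_EF_\alpha^*\le Cm^9\big(|E|ze^{m^4}\big)^{1/q}\sum_\alpha\Big(\int w_\alpha\Big)^{1/p}\le Cm^9\big(Ke^{m^4}n^{12}\big)^{1/q}\le Cm^9,
\]
because $K\le n^4$. The lemma follows since $M=m^{10}$. \qed

\subsection{Proof of Lemma~\ref{lem:predict}}
Since $\{\hat T=t\}\in\cR_{t+D}$, the definition of $\hat T$ gives $\PP(T\le\hat T)\le\gamma$. It remains to rule out $T>\hat T+4\Delta$. Put
\[
H=\frac{m^5D}{\gamma^2\Delta}.
\]
Then $H\ge4m^4$, and $H\sigma_k/\Delta\le1$ by \eqref{eq:block}. We show that $h_t$ is rarely above $H$ after $\hat T$, and that once it is below $H$ it cannot fall quickly. By \eqref{eq:r}, for $t\ge n^{-3}$, changing one coordinate changes $u_t^\varepsilon$ by a factor of at most $e^{7m}$.

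\paragraph{Step 1: the level is rarely high after $\hat T$}
For real $t\in[n^{-3},5m]$, let $t^-$ be the largest point of $\cT$ not exceeding $t$, and put $\cR^t=\cR_{t^-+D}$. Let $\psi(h)=\min\{(h-H/2)_+,H/2\}$. Write $u,\psi$ for $u_t^\varepsilon(x)$ and $\psi(\ln(u_t^\varepsilon(x)/z))$, and $\tilde u,\tilde\psi$ for their values at $x^{i,a}$.

Given $\cR^t$, the coordinates of $Y_t$ are independent. Apply the Efron--Stein inequality, comparing $Y_t$ with the point obtained by replacing its $i$-th coordinate by that of $Y_{t^-+D}$. This coordinate has been refreshed in between with probability at most $D$, and it is then a new draw from $\nu_i$. Hence
\[
\E\Var\big(\psi(h_t)\mid\cR^t\big)\le D\sum_\varepsilon\int u\,\sump(\tilde\psi-\psi)^2\le8mD\sum_\varepsilon\int\sump(\tilde u-u)(\tilde\psi-\psi).
\]
The last step uses $u|\ln(\tilde u/u)|\le8m|\tilde u-u|$.

Let $\Psi(u)=\int_0^u\psi(\ln(v/z))\dd v$, so that $0\le\Psi(u)\le Hu/2$. By reversibility, the last integral in the display equals $-2\partial_t\int\Psi(u_t^\varepsilon)$. Therefore
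\begin{equation}\label{eq:var}
\int_{n^{-3}}^{5m}\E\Var\big(\psi(h_t)\mid\cR^t\big)\dd t\le8mDH .
\end{equation}

For a given $\varepsilon$ and a given value $T=t'\le t$, the density of $Y_t$ is at most $ze^{m^4}$. Also $\sum_\varepsilon|\{u_t^\varepsilon>ze^{2m^4}\}|\le e^{-2m^4}/z$. Thus $\PP(T\le t,\,h_t>H/2)\le n^8e^{-m^4}$.

On the event $\{t^->\hat T\}\in\cR^t$ we have $\PP(T\le t\mid\cR^t)\ge\gamma$. So on this event, outside a set of probability $n^{-20}$, we have $\PP(h_t\le H/2\mid\cR^t)\ge\gamma/2$, and hence
\[
\Var\big(\psi(h_t)\mid\cR^t\big)\ge\frac{\gamma H^2}8\,\PP(h_t\ge H\mid\cR^t).
\]
With \eqref{eq:var}, this yields
\begin{equation}\label{eq:high}
\int_{n^{-3}}^{5m}\PP(t^->\hat T,\ h_t\ge H)\dd t\le\frac{64mD}{\gamma H}+n^{-19}\le\frac{\gamma\Delta}2 .
\end{equation}

\paragraph{Step 2: no fast fall from below $H$}
Fix a real $t\ge n^{-3}$ and $t'\in\cT$ with $t'\ge t+2\Delta$. Put $t_1=t'-n^{-7}$ and $t_2=t'+\sigma_k$. We claim that
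\begin{equation}\label{eq:fall}
\PP\big(h_t<H,\ h_{t_1}>m^4,\ Y_{t_2}\in E'\big)\le2e^{-m^2}.
\end{equation}
Fix $\varepsilon$, and for $\rho\ge0$ let $v_{t+\rho}=z+N_\rho\min\{u_t^\varepsilon,ze^H\}$. The ratios $\varrho=v_{t+\rho}(x^{i,a})/v_{t+\rho}(x)$ are at most $e^{7m}$. With $\chi(\varrho)=\varrho\ln\varrho-\varrho+1$, we first prove the gradient estimate
\begin{equation}\label{eq:grad}
\sump\chi(\varrho)\le\frac{H+1}{1-e^{-\rho}}\le\frac{4H}\Delta\qquad(\rho\ge\Delta).
\end{equation}
Describe the noise applied to $x$ by independent instructions: coordinate $i$ is kept with probability $e^{-\rho}$, and is replaced by $a$ with probability $(1-e^{-\rho})\nu_i(a)$. Tilt this product law by $v_t(\text{result})/v_{t+\rho}(x)\le e^{H+1}$. Let $w_i(a)$ be the density of the $i$-th tilted marginal at the instruction ``replace by $a$''. Superadditivity of relative entropy gives $(1-e^{-\rho})\sump\chi(w_i(a))\le H+1$. Moreover,
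\[
\varrho=e^{-\rho}w_i(a)+(1-e^{-\rho})\sum_{a'}\nu_i(a')w_i(a').
\]
Convexity of $\chi$ now gives \eqref{eq:grad}.

Let $\alpha=1/(7m)$. Comparing second derivatives shows that $\varrho^{1+\alpha}-1-(1+\alpha)(\varrho-1)\le6\alpha\chi(\varrho)$ for $\varrho\le e^{7m}$. So, for $\rho\ge\Delta$,
\[
(\mathcal L-\partial_\rho)\,v_{t+\rho}^{1+\alpha}\le24\alpha(H/\Delta)\,v_{t+\rho}^{1+\alpha}.
\]
Since $t_2-t_1\le2\sigma_k$, integrating gives $N_{t_2-t_1}(v_{t_1}^{1+\alpha})\le2v_{t_2}^{1+\alpha}$.

On $\{h_t<H\}$, the density of $Y_{t_1}$ is at most $v_{t_1}$. Points with $v_{t_1}\le e^{-m^2}u^\varepsilon_{t_1}$ contribute at most $e^{-m^2}$ to \eqref{eq:fall}, summed over $\varepsilon$. At the other relevant points, $v_{t_1}\ge ze^{m^4-m^2}$. By (a), $v_{t_2}\le2ze^{m^2}$ on $E'$. So for each $\varepsilon$ these points contribute at most
\[
\big(ze^{m^4-m^2}\big)^{-\alpha}\int_{E'}N_{t_2-t_1}(v_{t_1}^{1+\alpha})\le Ke^{-m^3/8}.
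\]
There are at most $n^3$ values of $\varepsilon$, and $K\le n^4$. This proves \eqref{eq:fall}.

\paragraph{Step 3: conclusion}
Suppose that the block is active and $T>\hat T+4\Delta$. Then $Y_{T+\sigma_k}\in B_k\cap E'$ and $T\ge MD$, so \eqref{eq:shell} implies $T\ge n^{-2}/3$. In particular $h_{T-n^{-7}}>m^4$, and every $t\in[T-3\Delta,T-2\Delta]$ satisfies $t\ge n^{-3}$ and $t^->\hat T$.

If $h_t\ge H$ on at least half of this interval, we are in an event of probability at most $\gamma$, by \eqref{eq:high}. Otherwise, the event in \eqref{eq:fall} occurs with $t'=T$ for a set of $t$ of length at least $\Delta/2$. This has probability at most $(2/\Delta)\cdot5m\cdot n^8\cdot2e^{-m^2}\le\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
We show that many soft hits force the path to make more jumps of a certain kind than it would under $\QQ$. We then show that this cannot happen many times without an overflow.

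\paragraph{Step 1: soft hits force a gain}
For a given label and $\sigma_l/2\le\rho<\sigma_{l+1}/2$, define
\[
q_\rho=N_\rho\one_{E\cap\{\tau<b_l\}},\qquad\phi_\rho=\ln(1+q_\rho),\qquad d=d_\rho(x;i,a)=\phi_\rho(x^{i,a})-\phi_\rho(x).
\]
Then $|d|\le\ln2$, and $\partial_\rho\phi_\rho=\sump(e^d-1)$ between the points $\sigma_l/2$. At $\rho=\sigma_l/2$, the function $\rho\mapsto\phi_\rho(Z_\rho)$ jumps up by at least $G_l/2$.

Traverse an interval of $\rho$ backward. Let $S_+,S_-,S_2$ be the sums of $d_+,d_-,d^2$ over the refreshes of $Z$. Let $I_+,I_-,I_2$ be the integrals of $\sump d_+,\sump d_-,\sump d^2$ along $Z$. For the interval $(\sigma_l/2,\sigma_{l'}/2]$, put $G=\sum_{l<j\le l'}G_j$, and define
\[
\text{gain}=S_+-I_+,\qquad\text{activity}=G+I_2+S_2 .
\]
The total change of $\phi_\rho(Z_\rho)$ is at most $1$, and $e^d-1\ge d+d^2/3$. Hence
\[
-S_++S_-+I_+-I_-+I_2/3+G/2\le1 .
\]
With $\mathcal M=S_++S_--I_+-I_-$, this reads
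\begin{equation}\label{eq:fb}
2\cdot\text{gain}\ge G/2+I_2/3-1+\mathcal M .
\end{equation}

The true pair is known at time $T$, and after $T$ the path is the ordinary noise process. The quantities $\mathcal M$ and $S_2$ do not depend on the direction of traversal. So for the true pair, $\exp(-\mathcal M/3-I_2/18)$ and $\exp(S_2-2I_2)$ are supermartingales in \emph{forward} time. Let $y=30\ln M$. Outside an event of probability $\gamma$, all pairs $l<l'$ satisfy $\mathcal M\ge-I_2/6-3y$ and $S_2\le2I_2+y$. We call this the \emph{good event}. On it, \eqref{eq:fb} gives
\begin{equation}\label{eq:gain}
\text{gain}\ge\text{activity}/36-3y .
\end{equation}

On the good event, the activity between consecutive indices is at most $2y$. To see this, let $0\le w\le1$, start the noise process at $x$, and let $w_i(a)$ be the conditional mean of $w$ at time $\rho$ given that coordinate $i$ equals $a$. By independence,
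\[
\tfrac14\ge\sum_i\Var w_i\ge e^{-\rho}(1-e^{-\rho})\sump\big(w_i(a)-w_i(x_i)\big)^2 .
\]
Also $N_\rho w(x^{i,a})-N_\rho w(x)=e^{-\rho}(w_i(a)-w_i(x_i))$. It follows that $\sump d^2\le1/(4\rho)$, so $I_2\le1/M$ between consecutive indices.

\paragraph{Step 2: renewals}
From now on we use the pair of the given candidate, and time runs backward. Let $L=C_1(\ln M)^2$, where $C_1$ is a large constant chosen in Step 3. A \emph{run} started at an index continues until its gain reaches $L/100$, in which case it \emph{succeeds}, or until its $I_2+S_2$ reaches $L$.

Put $J_0=l_+$. Let $J_{j+1}$ be the largest heavy index $l<J_j$ such that the run started at $J_j$ has succeeded by $\rho=\sigma_l/2$. If there is none, put $J_{j+1}=-\infty$. The renewals down to index $l$ are functions of $(Z^l,c_l)$.

Suppose that the candidate is correct and the good event holds. Consider the first index below $J_j$ at which the activity since $J_j$ reaches $L/2$, if there is one. At that index the activity is at most $L/2+2y<L$, and by \eqref{eq:gain} the gain is at least $L/100$. So the run has succeeded by then, and the next renewal occurs no later than the next heavy index. Thus the heavy indices in $(J_{j+1},J_j]$ have $\sum G_l\le L$. The same bound holds if the activity never reaches $L/2$.

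Let $\Xi$ be the largest index at which $Z$ overflows, with $\Xi=l_--1$ if there is none. It remains to prove
\begin{equation}\label{eq:renew}
\PP\big(\#\{j:J_j>\Xi\}>C(\ln M)^2\big)\le2\gamma .
\end{equation}

\paragraph{Step 3: an overflow comes about as early as the next renewal}
Let $\cF_j$ contain $\theta$, the candidate, and the path $Y$ after time $A+\sigma_{J_j}/2$. If $J_j=-\infty$, it contains all of $Z$. We claim that there are $\cF_j$-measurable variables $\beta_j\ge0$ with $\E\beta_j\le\gamma^2$ such that, on $\{J_j>-\infty\}$ and for all $b\ge l_-$,
\begin{equation}\label{eq:couple}
\PP(J_{j+1}\ge b\mid\cF_j)\le\PP(\Xi\ge b\mid\cF_j)+\tfrac1{16}+\beta_j .
\end{equation}

Fix $j$, and let $\eta=c_1/\sqrt L$ for a small constant $c_1$. We pass $Z$ through a channel with output $\tilde Z$. The two paths agree until $J_j$. Afterwards, each refresh $(i,a)$ of $Z$ is discarded with probability $\zeta$ and is otherwise applied to $\tilde Z$. Here
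\[
\zeta=\eta\,d_\rho(\tilde Z;i,a)_+
\]
while the run \emph{of $\tilde Z$} started at $J_j$ is in progress, and $\zeta=0$ afterwards. The value of $\zeta$ is computed just before the refresh. Down to index $l$, the channel depends on $\theta$ and $A$ only through $c_l$. Let $\tilde J_{j+1}$ be the next renewal of $\tilde Z$.

\emph{A renewal of the output forces an overflow of the input.}
If the input has law $\QQ$, the output has rates $(1-\zeta)\nu_i(a)$. Its density with respect to $\QQ$ is therefore
\[
\prod_{\text{refreshes of }\tilde Z}(1-\zeta)\cdot\exp\Big(\int\sump\zeta\dd\rho\Big)\le\exp(-\eta\cdot\text{gain of the run}).
\]
This is at most $e^{-\eta L/100}$ once the run has succeeded.

Let $\beta_j$ be the conditional probability, given $\cF_j$, that $\tilde J_{j+1}$ is an index at which $Z$ does not overflow. When $Z$ does not overflow at $l$, its density $U_l(Z^l,c)$ is at most $z\gamma^{-3}$. When $\tilde J_{j+1}=l$, the index $l$ is heavy for $\tilde Z$. Changing measure first for the input and then for the output, we get
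\[
\E\beta_j\le\sum_l\sum_cz\gamma^{-3}e^{-\eta L/100}\,\QQ\big(U_l(\cdot,c)\ge z\gamma\big)\le M^2\gamma^{-4}e^{-c_1\sqrt L/100}.
\]
This is at most $\gamma^2$ if $C_1$ is large enough in terms of $c_1$.

\emph{The channel barely changes the law of the path.}
Condition on $\cF_j$, and write $t=A+\rho$ and $r_t=r_t^\theta$. At state $x$, the input has rates $\nu_i(a)\lambda$, where $\lambda=r_t(a)/r_t(x_i)$. We compute the rates of the output in its own filtration.

First suppose that the input has law $\QQ$, and condition on a history of the output, with current state $x$. The probabilities $\zeta$ are determined by this history. So the discarded refreshes form a Poisson process of intensity $\zeta\nu_i(a)$, and the current coordinates of the input are conditionally independent. Let $\bar r_i$ be the conditional mean of $r_t$ at coordinate $i$ of the input.

The true input has density proportional to $R_t^\theta(Z_\rho)$ with respect to $\QQ$. So the true output has density proportional to $\prod_i\bar r_i$ with respect to the output under $\QQ$. A retained refresh $(i,a)$ multiplies this density by $r_t(a)/\bar r_i$. Hence the true output has rates
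\[
\nu_i(a)\,\lambda\,\varrho,\qquad\varrho=(1-\zeta)\,r_t(x_i)/\bar r_i .
\]

A candidate has $D\le A/M$ and $D\le5m/M$. By \eqref{eq:r}, $r_t$ changes by a factor of at most $\sqrt2$ over the block. Since $\sum_a\nu_i(a)\lambda=1/r_t(x_i)\le1+1/A$, we also have, along every path,
\begin{equation}\label{eq:short}
\int_{\text{block}}\sum_a\nu_i(a)(1+2\lambda)\dd\rho\le\tfrac12\qquad\text{for each }i.
\end{equation}
Coordinate $i$ of the input equals $x_i$ unless a refresh of $i$ has been discarded since the last retained one. In that case it equals the last discarded symbol. Integrating over the stretch since the last retained refresh of $i$, during which the output coordinate is $x_i$, we obtain
\[
\Big|\frac{\bar r_i}{r_t(x_i)}-1\Big|\le\omega_i:=\int_{\text{stretch}}\sum_a\nu_i(a)\,\zeta\,(1+2\lambda)\dd\rho .
\]
By \eqref{eq:short} and Cauchy--Schwarz,
\[
\omega_i\le\tfrac12,\qquad\omega_i^2\le\int_{\text{block}}\sum_a\nu_i(a)\zeta^2(1+2\lambda)\dd\rho .
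\]
In particular, $\varrho-1-\ln\varrho\le C(\zeta^2+\omega_i^2)$.

All these quantities are functionals of one path. We evaluate them along $Z$ and use the relative entropy formula for point processes, followed by \eqref{eq:short}:
\begin{align*}
\KL\big(\mathrm{law}(Z)\,\|\,\mathrm{law}(\tilde Z)\big)
&=\E\int\sump\lambda(\varrho-1-\ln\varrho)\dd\rho\le C\,\E\int\sump\zeta^2(1+\lambda)\dd\rho\\
&\le C\eta^2\,\E[I_2+S_2\text{ of the run}]\le C\eta^2(L+1).
\end{align*}
Here laws and expectations are conditional on $\cF_j$, and we used that $\int\sump\lambda d^2\dd\rho$ is the backward compensator of $S_2$. For a small absolute $c_1$, Pinsker's inequality bounds the total variation distance by $1/16$.

So $\PP(J_{j+1}\ge b\mid\cF_j)\le\PP(\tilde J_{j+1}\ge b\mid\cF_j)+1/16$. Except with conditional probability $\beta_j$, the event $\tilde J_{j+1}\ge b$ implies $\Xi\ge b$. This proves \eqref{eq:couple}.

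\paragraph{Step 4: each renewal reveals information about $\Xi$}
Call $j$ \emph{regular} if $J_j>\Xi$ and $\beta_j\le1/16$. This event is in $\cF_j$. The probability that some $\beta_j$ exceeds $1/16$ is at most $16M^2\gamma^2\le\gamma$, so it suffices to count regular steps.

Let $\mathrm{Ent}_j$ be the entropy of the conditional law of $\Xi$ given $\cF_j$. It is a supermartingale with values in $[0,2\ln M]$. Its expected decrease is the expected relative entropy of the new conditional law with respect to the old one.

At a regular step, let $b$ be the largest integer with $\PP(\Xi\ge b\mid\cF_j)\ge1/4$. By \eqref{eq:couple} applied to $b+1$, we have $J_{j+1}\le b$ with conditional probability at least $5/8$. In that case, either $J_{j+1}\le\Xi$, and the count ends, or $\Xi<J_{j+1}\le b$. The second event is in $\cF_{j+1}$. On it, the new law of $\Xi$ is supported on $\{\Xi<b\}$, which had probability at most $3/4$, so the relative entropy is at least $\ln(4/3)\ge1/4$. Hence, at a regular step,
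\[
\tfrac58\le\PP(J_{j+1}\le\Xi\mid\cF_j)+4\big(\mathrm{Ent}_j-\E[\mathrm{Ent}_{j+1}\mid\cF_j]\big).
\]
The count ends only once. Summing, the conditional expected number of regular steps from any stopping index onward is at most $\frac85(1+8\ln M)\le15\ln M$.

By Markov's inequality, each further batch of $\lceil30\ln M\rceil$ regular steps is completed with conditional probability at most $1/2$. Taking $\lceil\log_2(1/\gamma)\rceil$ batches proves \eqref{eq:renew}. Together with Step 2 and the bound $\gamma$ on the failure of the good event, this proves the lemma. \qed

\end{document}
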